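# Bounding Accumulated Errors in Approximate Distributed Latent Dirichlet Allocation on Arbitrary Corpora

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximate distributed LDA (AD-LDA) runs collapsed Gibbs sampling in parallel using stale topic counts. Ihler and Newman bounded the error of a single draw by a quantity measured during the run. Their theorem does not say that this quantity will be small, and it does not treat the accumulation of errors. We bound the accumulated error in advance. On every corpus, starting from the posterior, the Kullback–Leibler divergence between the joint laws of all sequential and all parallel draws is $O(T)$ per sweep, where $T$ is the number of topics. It is $O(T/P)$ when topics are evenly spread over the $P$ rounds of a sweep. No mixing, weak-dependence or regularity assumption is needed, and the number of tokens $N$ does not appear. In the evenly spread case the mean error per draw is $O(\sqrt{T/(NP)})$, a rate previously obtained heuristically, and both rates are optimal. We also bound the error along the parallel sampler's own trajectory from an arbitrary initialization. This bound contains an observable overload term, which cannot be dropped in general but is removed by a simple safeguard.

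**Index Terms**—topic model, parallel processing, Gibbs sampling, error analysis, relative entropy

## 1 Introduction

Latent Dirichlet allocation (LDA) [1] describes a collection of documents through a set of shared topics, and is often fitted by collapsed Gibbs sampling [2]. Each draw of this sampler depends on the one before, which is an obstacle on large collections. Newman et al. [3] introduced AD-LDA, in which processors sample different documents using local copies of the counts. Yan et al. [4] and Ihler and Newman [5] also partitioned the vocabulary, so that only the topic totals become stale. Large experiments support the accuracy of this word-block scheme [6].

Its theoretical justification is the main theorem of Ihler and Newman [5, Thm. 5]. Given the earlier draws, processor $j$ makes an incorrect draw with probability at most $(e^{\epsilon_j}-1)/2$. Here $\epsilon_j$ is the Hilbert projective distance between its stale and true count vectors, computed after synchronization. That work leaves three questions open. First, the theorem concerns one draw, whereas one would like to compare joint distributions. Second, nothing is proved about the size of $\epsilon_j$: the rate $\sqrt{T/(NP)}$ is derived by treating the assignments as independent. Third, one rare topic can make $\epsilon_j$ large on a corpus of any size, which is a problem for models with many topics.

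Later results sharpen the conversion of a projective distance $\epsilon$ into an error. Cohen and Fausti [7] proved the optimal total variation bound $\tanh(\epsilon/4)$, and the Kullback–Leibler (KL) divergence is at most $\epsilon^2/8$ (see [8, Lemma 3.1]). Neither controls $\epsilon$ itself. Bounds that hold in advance are known for Gaussian targets under diagonal dominance [9], and for discrete targets under Dobrushin's condition or related restrictions [10], [11]. Lin et al. [8] bound the stationary bias of random-scan samplers by squared local errors, assuming entropy factorization and taking the local errors as given. Such conditions are not available for general LDA posteriors. Partial collapsing [12] gives an exact parallel sampler, but it is a different Markov chain.

We address all three questions. Our main result, Theorem 6, bounds the KL divergence accumulated over all $N$ draws of a sweep in equilibrium by a constant times an *overlap* $\Omega$. The overlap never exceeds the expected number of occupied topics, however small those topics are, and is about $T/P$ when they are evenly spread. Theorem 7 treats arbitrary initializations. We also obtain a bound for the original algorithm of [3], to which the theorem of [5] does not apply. Unlike that theorem, our bounds concern the total or average error, not the worst single draw.

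Path-space relative entropy was used to assess parallel kinetic Monte Carlo by Gourgoulias et al. [13]. Our proofs use a discrete form of the forward–backward martingale decomposition of Lyons and Zheng [14]. Its second-moment version for products of projections is closely related to Gao's quantum union bound [15]; see [16] for Gibbs scans. The entropy balance between the two directions of time follows an idea of Föllmer [17], and bounding a drift by entropy production is familiar from thermodynamic speed limits [18]. The new tool is Theorem 3, which combines these ideas into an estimate that holds uniformly over common and rare topics, in or out of equilibrium.

## 2 Latent Dirichlet Allocation

The corpus has $N$ tokens. Token $i$ has a document $d_i$, a word $w_i\in W$ and a topic $z_i\in\{1,\dots,T\}$. Let $N_{dt}$, $N_{wt}$ and $N_t$ count the tokens of topic $t$ in document $d$, with word $w$, and overall. For Dirichlet parameters $\alpha,\beta>0$ and $\gamma=|W|\beta$, the posterior is

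$$\pi(z)\propto\prod_t\frac{\prod_d\Gamma(N_{dt}+\alpha)\prod_w\Gamma(N_{wt}+\beta)}{\Gamma(N_t+\gamma)} .$$

The conditional law of $z_i$ given the other assignments is

$$p_i(t)\propto\frac{a_{it}b_{it}}{c_{it}},\qquad a_{it}=N^{\neg i}_{d_it}+\alpha,\quad b_{it}=N^{\neg i}_{w_it}+\beta,\quad c_{it}=N^{\neg i}_t+\gamma, \tag{1}$$

where $\neg i$ means that token $i$ is not counted.

We assume $\gamma\ge1$. For smaller $\gamma$, the proof of (10) below gives an extra factor $\gamma^{-2}$. The letter $C$ denotes an absolute constant that may change between occurrences. These constants are large, and we have not optimized them.

## 3 Parallel Gibbs Sampling for LDA

Unless stated otherwise, AD-LDA means the word-block sampler of [5]. Documents and words are partitioned into $D_1,\dots,D_P$ and $W_1,\dots,W_P$. A sweep has $P$ rounds. In round $k$, processor $j$ resamples the block of tokens with document in $D_j$ and word in $W_{j+k-1}$, with indices modulo $P$. These tokens are *active*, and the others are *idle*. Counts are synchronized after each round.

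Fix a round, and let $z$ and $z'$ be the states before and after it. Number the active tokens $1,\dots,n$, block by block. The sequential sampler visits them in this order and draws $z_i'$ from $p_i$, evaluated at $z'_1,\dots,z'_{i-1},z_{i+1},\dots,z_n$ and the idle assignments. Different blocks of a round share no document or word. Hence, given the same history, the parallel sampler draws token $i$ of block $j$ from

$$\hat p_i(t)\propto p_i(t)\frac{c_{it}}{\hat c_{it}},\qquad \hat c_{it}=c_{it}-\Delta_{jt}, \tag{2}$$

where $\Delta_{jt}$ is the net change in $N_t$ made by blocks $1,\dots,j-1$.

The probability of an incorrect draw under an optimal coupling is the total variation distance $e_i=\mathrm{TV}(p_i,\hat p_i)$. This is the quantity bounded in [5]. Let $\bar e$ be its average over the $SN$ draws of $S$ sweeps. Let $\mathbb P_\mu$ and $\hat{\mathbb P}_\mu$ be the laws of the entire sequential and parallel trajectories, with initial law $\mu$. The chain rule and Pinsker's inequality give

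$$\mathrm{KL}(\mathbb P_\mu\|\hat{\mathbb P}_\mu)=\mathbb E\sum_{\text{draws}}\mathrm{KL}(p_i\|\hat p_i)\ \ge\ 2SN(\mathbb E\bar e)^2, \tag{3}$$

with expectations under $\mathbb P_\mu$. The same holds with the two samplers exchanged.

Let $X_t$ and $Y_t$ count the active tokens of topic $t$ before and after the round, and put $L_t=\max(X_t,Y_t)$. Let $u_t$ be $\gamma$ plus the number of idle tokens of topic $t$, so that $c_{it},\hat c_{it}\ge u_t$. We write $X_{kt}$ and $u_{kt}$ for $X_t$ and $u_t$ in round $k$, viewed as functions of a state.

## 4 Analyzing the Accumulated Error

The divergence at one draw is roughly quadratic in the relative staleness $\Delta_{jt}/c_{it}$. We therefore need to show that resampling $L$ tokens of a topic changes its count by about $\sqrt L$, even when the assignments are strongly dependent. The key fact is that in equilibrium $p_i$ is both the law of the new value given the past and the law of the old value given the future. The two conditional means cancel.

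### 4.1 Forward and Backward Fluctuations

Put $\psi(s)=s+1/s-2$, so that $\psi(c/\hat c)=(c-\hat c)^2/(c\hat c)$. We start with an elementary estimate.

**Theorem 1:** If $\hat p(t)\propto p(t)s_t$ with all $s_t>0$, then

$$\mathrm{TV}(p,\hat p)\le\sum_tp(t)|s_t-1|,\qquad \mathrm{KL}(p\|\hat p)\le\sum_tp(t)\psi(s_t),\qquad \mathrm{KL}(\hat p\|p)\le\sum_t\hat p(t)\psi(s_t).$$

*Proof:* Let $\bar s=\sum_tp(t)s_t$. Then $\|p-\hat p\|_1\le\|p-ps\|_1+|\bar s-1|\le2\|p-ps\|_1$. Next, $\mathrm{KL}(p\|\hat p)=\log\bar s+\sum_tp(t)\log(1/s_t)$, and we apply $\log x\le x-1$ to both terms. The last bound follows by symmetry, since $\psi(s)=\psi(1/s)$. □

Now let $(z,z')$ have *any* joint law under which the idle assignments are unchanged. Call its marginals $\nu$ and $\nu'$. Let $q_i$ be the conditional law of $z_i'$ given $(z,z'_1,\dots,z'_{i-1})$. Let $r_i$ be the conditional law of $z_i$ given $(z',z_{i+1},\dots,z_n)$. Each of these two histories determines $p_i$. Define

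$$F=\mathbb E\sum_i\mathrm{KL}(q_i\|p_i),\qquad H_t=\sum_i\Big(\sqrt{q_i(t)}-\sqrt{r_i(t)}\Big)^2 .$$

**Theorem 2:** For every such law,

$$\mathbb E\sum_tH_t\le4F+2\big[\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu'\|\pi)\big].$$

In particular, for the sequential sampler started from $\pi$, we have $q_i=r_i=p_i$.

*Proof:* The joint probability of $(z,z')$ factors in two ways, so

$$\nu(z)\prod_iq_i(z_i')=\nu'(z')\prod_ir_i(z_i).$$

Changing token $i$ multiplies $\pi$ by $p_i(z_i')/p_i(z_i)$, so also

$$\pi(z)\prod_ip_i(z_i')=\pi(z')\prod_ip_i(z_i).$$

Divide these identities and take expected logarithms. With $B=\mathbb E\sum_i\mathrm{KL}(r_i\|p_i)$, this gives $\mathrm{KL}(\nu\|\pi)+F=\mathrm{KL}(\nu'\|\pi)+B$. The standard inequality $\|\sqrt q-\sqrt p\|_2^2\le\mathrm{KL}(q\|p)$ and the triangle inequality give $\mathbb E\sum_tH_t\le2F+2B$, which proves the bound. For the stationary sequential sampler, $q_i=p_i$ and $\nu=\nu'=\pi$, so every $H_t$ vanishes. □

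A *counter* consists of a topic $t$ and a fixed set $I$ of active tokens. Except in Theorem 9, $I$ will contain all active tokens. For $i\in I$, put $x_i=1\{z_i=t\}$ and $y_i=1\{z_i'=t\}$. For other $i$, put $x_i=y_i=0$. Define

$$X=\sum_ix_i,\quad Y=\sum_iy_i,\quad L=\max(X,Y),\quad \Delta_*=\max_m\Big|\sum_{i\le m}(y_i-x_i)\Big|,\quad \chi=\frac{\Delta_*^2}{L},$$

with $\chi=0$ if $L=0$. Note that $|X-Y|\le\Delta_*\le L$. Let $H$ be the part of the sum $H_t$ with $i\in I$.

**Theorem 3:** Let $f\ge0$ be nondecreasing, with $f(sx)\le s^2f(x)$ for $s\ge1$. It may depend on the idle assignments. For every joint law as above and every counter,

$$\mathbb E\big[(1+\chi)^6f(L)\,1\{\chi>5H\}\big]\le C\,\mathbb Ef(L).$$

*Proof:* In this proof, $q_i$ and $r_i$ denote the numbers $q_i(t)$ and $r_i(t)$ for $i\in I$, and zero otherwise.

*Forward martingale.* Let $\sigma=0$ if $X\ge1$. Otherwise let $\sigma$ be the first $i$ with $y_i=1$, or $\infty$ if there is none. This is a stopping time for the forward history, and it is finite exactly when $L\ge1$. Put $\theta=1/101$ and $\lambda=\theta/\sqrt{X\vee1}$, which is known at time zero. Define

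$$M_m=\sum_{\sigma<i\le m}(y_i-q_i),\qquad V_m=\sum_{\sigma<i\le m}q_i,\qquad \eta=\max_{0\le m\le n}\big(\lambda|M_m|-\lambda^2V_m\big).$$

A Bernoulli variable $y$ with mean $q$ satisfies $\mathbb Ee^{s(y-q)}\le e^{q(e^s-1-s)}\le e^{qs^2}$ for $|s|\le1$. Thus $\exp(\pm\lambda M_m-\lambda^2V_m)$ are supermartingales. By the maximal inequality for nonnegative supermartingales,

$$\Pr(\eta>s\mid\text{history up to }\sigma)\le2e^{-s}\quad\text{on }\{L\ge1\}. \tag{4}$$

Let $M_*=\max_m|M_m|$. We have $V_n\le Y+M_*\le X+\Delta_*+M_*$. On $\{L\ge1\}$ it follows that

$$M_*\le\lambda V_n+\eta/\lambda\le\theta\sqrt L+\theta\Delta_*+\theta M_*+\eta\sqrt L/\theta,$$

and hence

$$M_*\le\Delta_*/100+103(1+\eta)\sqrt L. \tag{5}$$

*Backward martingale.* Reverse the order of the tokens, exchange $z$ with $z'$, and use $r_i$ in place of $q_i$. The stopping time $\sigma'$ is $n+1$ if $Y\ge1$, and otherwise is the last $i$ with $x_i=1$. The martingale is $M'_m=\sum_{m\le i<\sigma'}(x_i-r_i)$. The corresponding $\eta'$ and $M'_*$ satisfy (4), for the backward history, and (5).

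*Combining the directions.* Suppose $L\ge1$, and put $\bar M=\max(M_*,M'_*)$ and $\zeta=1+\max(\eta,\eta')$. Outside $J=\{i:\sigma<i<\sigma'\}$, at most one term $y_i-x_i$ is nonzero. Inside $J$, write

$$y_i-x_i=(y_i-q_i)-(x_i-r_i)+(q_i-r_i).$$

Both $\sum_Jq_i$ and $\sum_Jr_i$ are at most $L+\bar M$. By Cauchy–Schwarz,

$$\sum_J|q_i-r_i|\le\Big(2H\sum_J(q_i+r_i)\Big)^{1/2}\le2\sqrt{H(L+\bar M)}\le2\sqrt{HL}+\bar M\sqrt{H/L}.$$

A partial sum of the terms $x_i-r_i$ is a difference of two values of $M'$. Therefore

$$\Delta_*\le1+3\bar M+2\sqrt{HL}+\bar M\sqrt{H/L}.$$

Now suppose $\chi>5H$, which forces $L\ge1$. Then $2\sqrt{HL}\le0.9\Delta_*$. Also $\sqrt{H/L}\le1/2$, because $\chi\le L$. With (5), we obtain $\Delta_*\le1+0.935\Delta_*+361\zeta\sqrt L$, so

$$\chi\le C\zeta^2. \tag{6}$$

*Inserting the weight.* Since $L\le\min(X,Y)+\sqrt{\chi L}$, we have $L\le2\min(X,Y)+\chi$. Thus $f(L)$ is at most $(2+\chi)^2$ times each of $f(X\vee1)$ and $f(Y\vee1)$. By (6), the random variable in the theorem is at most

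$$C\big[(1+\eta)^{16}f(X\vee1)+(1+\eta')^{16}f(Y\vee1)\big]1\{L\ge1\}.$$

The factor $f(X\vee1)1\{L\ge1\}$ is known at time $\sigma$ and is at most $f(L)$. By (4), the first term therefore has expectation at most $C\,\mathbb Ef(L)$. The second term is bounded in the same way at time $\sigma'$. □

The last tool is deterministic. It handles counts that are no larger than their own fluctuations.

**Theorem 4:** Let $u>0$ and $f_0(x)=x^2/(u+x)^2$. If $|c-\hat c|\le\Delta_*$ and

$$c,\hat c\ \ge\ \max(u,\ u+X-2\Delta_*-1), \tag{7}$$

then $L\,\psi(c/\hat c)\le\chi(2+64\chi/u)^2f_0(L)$.

*Proof:* The case $\Delta_*=0$ is trivial, so let $\Delta_*\ge1$. Since $X\ge L-\Delta_*$, both $c$ and $\hat c$ are at least $u+\max(0,L-4\Delta_*)$. If $\Delta_*\le L/8$, both are at least $(u+L)/2$. Otherwise $L<64\chi$, and both are at least $u\ge(u+L)/(1+64\chi/u)$. Now use $\psi(c/\hat c)\le\chi L/(c\hat c)$. □

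The counts in (2) satisfy these hypotheses with $u=u_t$. Indeed, $c_{it}=u_t+X+\sum_{l\le i}(y_l-x_l)-y_i$, and $\hat c_{it}$ differs from it by another partial sum.

### 4.2 Joint Error Bounds in Parallel LDA

We first give a statistic for the accumulated error that can be tracked on-line. Processor $j$ records the final number $Y_{jt}$ of tokens of topic $t$ in its block, and the least value $g_{jt}$ of $\hat c_{it}$ over that block. At synchronization we compute

$$A_t=\sum_j\frac{Y_{jt}\,\Delta_{jt}^2}{g_{jt}(g_{jt}+\Delta_{jt})}, \tag{8}$$

omitting empty blocks. This costs $O(1)$ per token and $O(PT)$ per round. Unlike the projective distance, it weights each topic by how often it is drawn.

**Theorem 5:** For every initial law $\mu$, each of $\mathrm{KL}(\mathbb P_\mu\|\hat{\mathbb P}_\mu)$ and $\mathrm{KL}(\hat{\mathbb P}_\mu\|\mathbb P_\mu)$ is at most $\mathbb E\sum_{\text{rounds}}\sum_tA_t$, where the expectation is under the first argument of the divergence.

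*Proof:* Apply the chain rule and Theorem 1. The counts $c_{it}$ and $\hat c_{it}$ are known before $z_i'$ is drawn, so in either direction a round contributes at most

$$\mathbb E\sum_t\sum_{i:\,z_i'=t}\psi(c_{it}/\hat c_{it}). \tag{9}$$

In block $j$ we have $\hat c_{it}\ge g_{jt}$ and $c_{it}\ge g_{jt}+\Delta_{jt}>0$. Hence the inner sum is at most $A_t$. □

To bound this statistic in advance, define

$$\Omega=\mathbb E_\pi\sum_{k,t}\Big(\frac{X_{kt}}{N_t+\gamma}\Big)^2,\qquad \Omega'=\mathbb E_\pi\sum_{k,t}\Big(\frac{X_{kt}}{u_{kt}}\Big)^2,\qquad T_+=\mathbb E_\pi|\{t:N_t>0\}| .$$

These depend only on the posterior and the partition. Since $\sum_kX_{kt}=N_t$, we always have $\Omega\le T_+\le T$. We can now state the main result.

**Theorem 6:** For every corpus, partition and number of sweeps $S$,

$$\mathrm{KL}(\mathbb P_\pi\|\hat{\mathbb P}_\pi)\ \le\ \mathbb E\sum_{\text{rounds}}\sum_tA_t\ \le\ CS\,\Omega\ \le\ CS\,T_+, \tag{10}$$

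and

$$\mathbb E\bar e\le\min\Big(C\sqrt{\Omega/N},\ 5\sqrt{\Omega'/N}\Big), \tag{11}$$

with expectations under $\mathbb P_\pi$. The two samplers can be coupled so that all $SN$ draws agree with probability at least $1-C\sqrt{S\Omega}$.

*Proof:* Fix a round $k$ and a topic $t$. By Theorem 2, $H=0$. The numbers $g_{jt}$ and $g_{jt}+\Delta_{jt}$ are the stale and true counts at one of the draws, so Theorem 4 applies to them. Since $\sum_jY_{jt}\le L$ and $u_t\ge1$,

$$A_t\le\chi(2+64\chi)^2f_0(L).$$

The right side vanishes unless $\chi>0=5H$. Theorem 3 gives

$$\mathbb EA_t\le C\,\mathbb Ef_0(L)\le C\,\mathbb E[f_0(X)+f_0(Y)]=2C\,\mathbb E_\pi\Big(\frac{X_{kt}}{N_t+\gamma}\Big)^2,$$

because $z$ and $z'$ both have law $\pi$. Summing proves (10). Pinsker's inequality gives the coupling, and (3) gives the first bound in (11).

For the second bound, write

$$\sum_{i\le m}(y_i-x_i)=\sum_{i\le m}(y_i-p_i(t))-\sum_{i\le n}(x_i-p_i(t))+\sum_{i>m}(x_i-p_i(t)).$$

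By Theorem 2, the first sum on the right is a forward martingale, and the other two are values of a backward martingale. Each martingale has terminal variance at most $\sum_i\mathbb Ep_i(t)=\mathbb EX$. Doob's $L^2$ inequality gives $\|\Delta_*\|_2\le(2+1+2)\sqrt{\mathbb EX}$.

By Theorem 1, and conditioning as in (9), topic $t$ contributes at most $\mathbb E[Y\Delta_*/u_t]$ to $\mathbb E\sum_ie_i$. Two applications of Cauchy–Schwarz give

$$N\,\mathbb E\bar e\le5\sum_{k,t}\|X_{kt}/u_{kt}\|_2\sqrt{\mathbb EX_{kt}}\le5\sqrt{\Omega'N}.\qquad\square$$

### 4.3 Error Bounds from Any Initialization

Theorem 6 averages along a sequential run in equilibrium. Along a parallel run, errors can push the state out of equilibrium and so cause further errors. We now control this feedback.

Fix $0<\rho\le1/8$. Call topic $t$ *overloaded* in a round if $L_t>\rho u_t$. For comparison, a large, evenly spread topic has $L_t/u_t\approx1/(P-1)$. Let $A^{\rm over}$ be the sum of $A_t$ over all rounds and over the topics overloaded in those rounds.

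Call token $i$ *safe* if, for every $t$, both $X_t$ and $|\{l<i:z_l'=t\}|$ are at most $\rho u_t$. The safe tokens form an initial segment of the round. The *guarded* sampler runs each round as follows.

1. Run the round in parallel.
2. If no topic is overloaded, accept the result.
3. Otherwise keep the draws of the safe tokens, restore the other tokens, and resample those sequentially with fresh randomness.

Safety is determined before the draw. Hence the guarded sampler uses $\hat p_i$ at safe tokens and $p_i$ at the others, where we set $e_i=0$. Let $\tilde{\mathbb P}_\mu$ be its trajectory law.

**Theorem 7:** For every corpus, partition and initial law $\mu$, with $\mu_S$ the law after $S$ parallel sweeps,

$$\mathrm{KL}(\hat{\mathbb P}_\mu\|\mathbb P_\mu)\le54\rho^2\big[\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu_S\|\pi)\big]_++C\,\mathbb E\sum_{\text{rounds}}\sum_t\min\Big(\rho,\frac{L_t}{u_t}\Big)^2+3\,\mathbb EA^{\rm over}, \tag{12}$$

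where expectations are under $\hat{\mathbb P}_\mu$. The guarded sampler satisfies the same bound, under its own law, without the last term. In particular,

$$\mathrm{KL}(\tilde{\mathbb P}_\mu\|\mathbb P_\mu)\le\rho^2\big[54\,\mathrm{KL}(\mu\|\pi)+CSPT\big]. \tag{13}$$

*Proof:* Apply Section 4.1 to one round of the sampler in question. The trajectory divergence is the sum of the quantities $F$ over the rounds. For each topic take $f(x)=\min(\rho,x/u_t)^2$.

For the unguarded sampler, $F\le\mathbb E\sum_tA_t$ by the proof of Theorem 5. A topic that is not overloaded has $A_t\le L\Delta_*^2/u_t^2=\chi f(L)$.

For the guarded sampler, $F$ is at most (9) restricted to safe tokens. We claim that topic $t$ contributes at most $(2\chi+1)f(L)$. We may assume that a safe token exists, so $X\le\rho u_t$. Put $K=\min(L,\rho u_t)$.

At a safe token, $\Delta_{jt}$ is a difference of two numbers in $[0,K]$, so $\Delta_{jt}^2\le K^2$. We also have $\Delta_{jt}^2\le2\chi K$. If $L\le2\rho u_t$, this follows from $\Delta_*^2=\chi L$. If $L>2\rho u_t$, then $\Delta_*\ge L-X\ge L/2$, so $\chi\ge L/4\ge K/2$ and $K^2\le2\chi K$. At most $K+1$ safe tokens draw topic $t$. Their contribution is therefore at most $(K\cdot2\chi K+K^2)/u_t^2$, which proves the claim.

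In both cases we use

$$(2\chi+1)f(L)\le10\rho^2H+f(L)+2\chi f(L)1\{\chi>5H\}.$$

Sum over topics and apply Theorems 2 and 3. Apart from the overloaded terms of the unguarded sampler,

$$F\le40\rho^2F+20\rho^2\big[\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu'\|\pi)\big]+C\,\mathbb E\sum_t\min(\rho,L_t/u_t)^2 .$$

All terms are finite, and $1-40\rho^2\ge3/8$. Move the first term on the right to the left and sum over rounds. The bracket telescopes, giving (12). There are $SP$ rounds, which gives (13). □

Thus the extra error during burn-in is bounded by the progress made toward the posterior. This is consistent with the early peak in error observed in [5].

The next result bounds the chance that the safeguard is ever needed, and the bias of the stationary laws. Let

$$\delta=\sum_k\pi\big(X_{kt}>\rho u_{kt}\text{ for some }t\big).$$

All three sweep kernels are strictly positive. Let $\hat\pi$ and $\tilde\pi$ be the stationary laws of the parallel and guarded kernels. Let $\tau$ and $\hat\tau$ be the least numbers of sequential and parallel sweeps, respectively, after which any two starting states give laws within total variation $1/2$.

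**Theorem 8:** (a) If $2S\delta<1$, the probability that AD-LDA started from $\mu$ meets any overload in $S$ sweeps is at most

$$\frac{2\,\mathrm{KL}(\mu\|\pi)+C\rho^2SPT+\log2}{\log(1/(2S\delta))}.$$

(b) $\mathrm{TV}(\hat\pi,\pi)\le C\sqrt{\hat\tau\,\Omega}$ and $\mathrm{TV}(\tilde\pi,\pi)\le C\rho\sqrt{\tau PT}$.

*Proof:* (a) Let $E$ be the event of an overload. The guarded and unguarded samplers can be coupled to agree until the first unsafe token, and such a token implies $E$ for both. So $\hat{\mathbb P}_\mu(E)=\tilde{\mathbb P}_\mu(E)$. By stationarity, $\mathbb P_\pi(E)\le2S\delta$. Data processing gives

$$\tilde{\mathbb P}_\mu(E)\log\frac1{\mathbb P_\pi(E)}\le\mathrm{KL}(\tilde{\mathbb P}_\mu\|\mathbb P_\pi)+\log2 .$$

This divergence equals $\mathrm{KL}(\mu\|\pi)+\mathrm{KL}(\tilde{\mathbb P}_\mu\|\mathbb P_\mu)$. Apply (13) and $54\rho^2<1$.

(b) Run $\hat\tau$ parallel sweeps from $\pi$. By Theorem 6, the resulting law is within $C\sqrt{\hat\tau\Omega}$ of $\pi$. By the definition of $\hat\tau$, it is within $\frac12\mathrm{TV}(\pi,\hat\pi)$ of $\hat\pi$. The triangle inequality gives the first bound. For the second, run $\tau$ sequential sweeps from $\tilde\pi$ and argue in the same way, using Pinsker's inequality and the guarded form of (12). Its first term vanishes when $\mu=\tilde\pi$. □

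### 4.4 The Original AD-LDA

The algorithm of [3] partitions only the documents. A sweep is then a single round, and the word counts $b_{it}$ also have stale versions $\hat b_{it}$. Single draws can have error close to one [5], but the total remains bounded.

**Theorem 9:** For the original AD-LDA, on every corpus and for every $P$,

$$\mathrm{KL}(\mathbb P_\pi\|\hat{\mathbb P}_\pi)\le\frac{CS}{\min(1,\beta)^4}\,\mathbb E_\pi|\{(w,t):N_{wt}>0\}| .$$

*Proof:* Now $\hat p_i(t)\propto p_i(t)(c_{it}/\hat c_{it})(\hat b_{it}/b_{it})$. We have $2\psi(ss')\le\psi(s^2)+\psi(s'^2)$ and $\psi(s^2)=\psi(s)(\psi(s)+4)$. So the analogue of (9) is bounded by sums of $\psi(\psi+4)$ over two kinds of counter. The first kind has $I$ equal to all tokens and $u=\gamma$. The second has $I$ equal to the tokens of one word and $u=\beta$. Both satisfy (7).

For a counter with $L\ge1$, put $Z=\chi(2+64\chi/u)^2$. By Theorem 4, each of its at most $L$ terms has $\psi\le Zf_0(L)/L\le Z$. Its total is thus at most $Z(Z+4)f_0(L)$. By Theorems 2 and 3, this has expectation at most $C\min(1,\beta)^{-4}\,\mathbb Ef_0(L)$, and $\mathbb Ef_0(L)\le2\pi(X>0)$. Sum over counters, noting that each occupied topic has an occupied word–topic pair. □

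### 4.5 Scaling Analysis

A random partition spreads the topics over the rounds without any knowledge of the posterior. Let $\ell$ be the greatest document length, and let $\kappa$ be the greatest number of occurrences of one word in one document.

**Theorem 10:** Assign documents and words to their parts independently and uniformly. Averaging over the partition,

$$\mathbb E\,\Omega\le\frac{T_+}P+\kappa\,\mathbb E_\pi\sum_t\frac{N_t}{(N_t+\gamma)^2}\le T_+\Big(\frac1P+\frac\kappa{4\gamma}\Big).$$

If $P\ge18$ and $\rho=2/(P-2)$, then also $\mathbb E\,\delta\le P\,\mathbb E_\pi\sum_te^{-(N_t+\gamma)/(3P\ell)}$.

*Proof:* The posterior does not depend on the partition, so fix $z$. Two tokens that differ in document or word share a round with probability $1/P$. Hence $\mathbb E\sum_kX_{kt}^2\le N_t^2/P+\kappa N_t$. Together with $x/(x+\gamma)^2\le1/(4\gamma)$, this proves the first claim.

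For the second, $X_{kt}>\rho u_{kt}$ is equivalent to $X_{kt}>2(N_t+\gamma)/P$. Given the word partition, $X_{kt}$ is a sum of independent document contributions in $[0,\ell]$, with mean $N_t/P\le(N_t+\gamma)/P$. Apply the multiplicative Chernoff bound and sum over $k$ and $t$. □

Each topic with $N_t+\gamma\ge\kappa P$ therefore contributes at most $2/P$ to the expected overlap. When all topics are this large, Theorem 6 gives divergence $O(T/P)$ per sweep and mean error $O(\sqrt{T/(NP)})$. This is the rate predicted in [5, Sec. 4.3]. A smaller topic adds at most one to $\Omega$, and an empty topic adds nothing.

For a cold start, (1) and $b_{it}\le c_{it}$ show that every conditional probability is at least $e^{-\Lambda}$, where

$$\Lambda=\log\frac{(N+\gamma)(N+T\alpha)}{\alpha\beta}.$$

Hence $\pi(z)\ge e^{-N\Lambda}$ and $\mathrm{KL}(\mu\|\pi)\le N\Lambda$ for every $\mu$. For $P\ge18$ and $\rho=2/(P-2)$, (13) and the analogue of (3) show that the guarded sampler satisfies

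$$\mathbb E\bar e\le C\left(\sqrt{\frac T{NP}}+\frac1P\sqrt{\frac\Lambda S}\right)$$

on every corpus, for every partition, and from every initial state.

## 5 Examples

We show that the rates cannot be improved and that the overload term is needed. In both examples each token has its own document and its own word, and $\beta=1/N$. Then $\gamma=1$, $\pi(z)\propto\prod_t1/N_t!$ and $p_i(t)\propto1/c_{it}$.

**Optimality of the rates.** Let $P^2$ divide $N$, and place $N/P^2$ tokens in each block.

**Theorem 11:** There is an absolute constant $c_0>0$ with the following property. For fixed $T,P\ge2$, we have $\Omega\to T/P$ as $N\to\infty$, and for all large $N$, under $\mathbb P_\pi$,

$$\mathbb E\bar e\ge c_0\sqrt{T/(NP)},\qquad \mathrm{KL}(\mathbb P_\pi\|\hat{\mathbb P}_\pi)\ge2c_0^2\,ST/P .$$

*Proof:* Put $v=(1-1/T)/T$. The law of the count vector is proportional to the square of the uniform multinomial law. By the local limit theorem, $(N_t-N/T)/\sqrt N$ converges to a centered normal variable of variance $v/2$. The density with respect to the multinomial law is bounded uniformly in $N$, so all moments converge. By exchangeability, $X_{kt}/(N_t+1)\to1/P$ in probability, and thus $\Omega\to T/P$.

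The true and stale count vectors both sum to $N'=N-1+T$. Taylor expansion at the uniform vector gives

$$p_i(t)-\frac1T=-\Big(\frac{c_{it}}{N'}-\frac1T\Big)+O_T\Big(\sum_s\Big(\frac{c_{is}}{N'}-\frac1T\Big)^2\Big). \tag{14}$$

This holds on the whole simplex because $p_i$ is bounded, and it holds likewise for $\hat p_i$ and $\hat c_i$. In particular, $\|p_i(t)-1/T\|_2=(1+o(1))\sqrt{v/(2N)}$, uniformly in $i$.

Take a block $j$ with $j-1\ge P/4$. At least half of the blocks qualify. The number $m$ of tokens preceding it in its round lies between $N/(4P)$ and $N/2$. Write

$$\Delta_{jt}=\sum_{l\le m}(y_l-p_l(t))-\sum_{l\le m}(x_l-1/T)+\sum_{l\le m}(p_l(t)-1/T).$$

The first sum is a martingale with variance $(1+o(1))mv$. It is orthogonal to the second sum, which is a function of $z$. The third has $L^2$ norm at most $(1+o(1))m\sqrt{v/(2N)}\le(\frac12+o(1))\sqrt{mv}$. Hence

$$\|\Delta_{jt}\|_2\ge(\tfrac12-o(1))\sqrt{mv}.$$

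By Theorem 2, $\Delta_{jt}$ is also the difference of the forward and backward martingale sums of $y_l-p_l(t)$ and $x_l-p_l(t)$. The Burkholder–Rosenthal inequality [19] states that martingale differences $\xi_l$ with conditional variances $v_l$ satisfy

$$\mathbb E\Big(\sum_l\xi_l\Big)^4\le C\,\mathbb E\Big(\sum_l v_l\Big)^2+C\sum_l\mathbb E\xi_l^4 .$$

Here $v_l\le p_l(t)$ and $v\ge1/(2T)$, so $\|\Delta_{jt}\|_4\le C\sqrt{mv}$ for large $N$. Hölder's inequality now gives

$$\mathbb E|\Delta_{jt}|\ge\|\Delta_{jt}\|_2^3/\|\Delta_{jt}\|_4^2\ge C^{-1}\sqrt{m/T}.$$

By (14), each token of this block has

$$\mathbb Ee_i=\frac1{2N'}\sum_t\mathbb E|\Delta_{jt}|+O_T(1/N)\ge C^{-1}\sqrt{T/(NP)}.$$

Averaging proves the first bound, and (3) gives the second. □

**Effect of overload.** Now let $T=2$ and $P=N\ge2$. Give each processor one token, with all tokens active in the same round. Since $\Omega\le2$, the mean error along a stationary sequential run is $O(N^{-1/2})$. Along the parallel run, however, the errors compound.

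**Theorem 12:** In its stationary state, the unguarded parallel sampler has $\mathbb E\bar e\ge1/45$.

*Proof:* Encode the topics as $s_i=\pm1$, and let $U=\sum_is_i$. Given the old state, the new values are independent with means $-(U-s_i)/(N+1)$. With $a=(N-1)/(N+1)$,

$$\mathbb E[U'\mid z]=-aU,\qquad \mathrm{Var}(U'\mid z)=N-\frac{(N-2)U^2+N}{(N+1)^2}.$$

Stationarity gives $\mathbb EU^2=N^2(N+2)/(5N-2)\ge N^2/5$. Since $|U|\le N$,

$$e_i=\frac{\big|\sum_{l<i}(s_l-s_l')\big|}{2(N+1)}\ge\frac{U\sum_{l<i}(s_l-s_l')}{2N(N+1)} .$$

The stationary law is unique and therefore exchangeable, so $\mathbb E[U(s_l-s_l')]=(1+a)\mathbb EU^2/N$. It follows that $\mathbb Ee_i\ge(i-1)N/(5(N+1)^2)$. The average over $i$ is at least $N(N-1)/(10(N+1)^2)\ge1/45$. □

Only one round per sweep is nonempty here. Without its last term, (12) would give $\mathbb E\bar e=O(N^{-1/2})$, so that term cannot be omitted.

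## 6 Conclusion

We have extended the retrospective, single-draw guarantee for AD-LDA to a bound on the joint law of all draws that is known in advance. In equilibrium, the divergence per sweep is at most a constant times the expected number of occupied topics on every corpus. For evenly spread topics it has the optimal order $T/P$. From an arbitrary initialization, only overloaded topics need to be monitored, and a safeguard removes that need.

Two limitations remain. The safeguard gives up parallelism when it acts, and Theorem 8 bounds the chance of this only for initial laws sufficiently close to the posterior. Also, our bounds on the stationary laws involve a mixing time, although the trajectory bounds do not.
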